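\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Xv}{\mathbf{X}}
\allowdisplaybreaks

\begin{document}
\title{Secure Index Coding without Cliques: Overlap and Expansion Conditions for Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In index coding with security constraints on receivers, each receiver must decode its own message and learn nothing about any single prohibited message, with no help from shared keys. Such a problem may have no code at all. When every unknown, unrequested message is prohibited, the existing general constructions need cliques in the side information graph. In this paper, we give a linear coding scheme that needs no cliques, and use it to prove that two broad classes of problems are feasible for every choice of prohibited messages. In the first class, the side information sets have sizes between $d$ and $Ld$, no message is known to more than $\exp(d/(128L))$ receivers, and no receiver knows or requests more than a fraction $2^{-16}L^{-2}$ of the side information of another. Some polynomial dependence on $L$ is unavoidable. In the second class, the degrees are bounded and a linear expansion condition holds for sets of receivers of bounded size. As a consequence, we characterize feasibility exactly, for linear and nonlinear codes alike, on strongly connected graphs of bounded degree and sufficiently large girth in which all interfering messages are prohibited. For symmetric side information, such a problem with at least three receivers is feasible if and only if every receiver knows at least three messages.
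\end{abstract}

\section{Introduction}\label{sec:intro}

In the index coding problem of Birk and Kol \cite{birk}, a server delivers one message to each of $n$ receivers over a noiseless broadcast link, and receiver $i$ already knows a set $A_i$ of other messages. Dau et al.\ \cite[Section IV-E]{dau} added the requirement that certain messages be hidden, individually, from certain receivers. Narayanan et al.\ \cite{narayanan} studied the most demanding case, in which every message that a receiver neither knows nor requests is hidden from it. We call such a problem \emph{fully private}. There are no keys, so the messages must protect one another. The first question is therefore whether the problem is \emph{feasible}, that is, whether any code with nonzero rates exists.

Liu et al.\ \cite{liu} developed outer bounds and two necessary conditions for feasibility, and further converse results appear in \cite{converse}. The simplest obstruction is $A_j\subseteq A_i\cup\{i\}$, which lets receiver $i$ decode message $j$ \cite[Remark 2]{liu}.

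Much less is known in the positive direction. To our knowledge, the general constructions available for fully private problems are the clique covers of \cite{narayanan} and the partial clique covering scheme of \cite[Theorem 1]{liu}. Under full privacy the latter can also use only cliques. Both fail if no two receivers know each other's messages. Linear secure codes can be described by rank conditions \cite{dau,narayanan}, but these leave a representation problem to be solved, and closely related representation problems are undecidable \cite{kuhne}.

We show that cliques are not needed. Under the conditions below, it is enough that the side information sets are well separated. The contributions are the following.
\begin{enumerate}
\item We give a scalar linear secure code whose existence is certified by disjoint paths in the side information graph (Theorem \ref{thm:scheme}). Its length is $n-\max_i|A_i|-1$, which is less than the length $n-\min_i|A_i|$ of the non-secure maximum distance separable (MDS) code.
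\item We prove an approximate converse to the obstruction above (Theorem \ref{thm:overlap}). If the sets $A_i$ have comparable sizes and sufficiently small relative overlaps, and the number of receivers knowing a message obeys an exponential bound, then the problem is feasible. The permitted overlap must shrink as the sizes become less comparable (Proposition \ref{prop:negative}).
\item For bounded degrees, we prove that an expansion condition on sets of bounded size implies feasibility (Theorem \ref{thm:local}). This yields a necessary and sufficient condition for fully private problems of bounded degree and large girth whose strongly connected components have at least three vertices (Theorem \ref{thm:girth}).
\end{enumerate}

The scheme combines two ideas from other areas. One is to deform a degenerate matrix at which a system of equations is transversal, as in the strong Arnold property of Colin de Verdi\`ere \cite{cdv}. The other is to certify linear independence by disjoint paths, as in the work of Linial, Lov\'asz and Wigderson \cite{llw}.

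Section \ref{sec:model} sets up the problem. Section \ref{sec:linear} presents the coding scheme, and Section \ref{sec:sufficient} derives the feasibility conditions. Section \ref{sec:conclusion} lists what remains open. Throughout, $[n]\doteq\{1,\ldots,n\}$ and $e_k$ is the $k$th unit row vector.

\section{System Model}\label{sec:model}

We use the model of \cite{liu}. There are $n\ge2$ independent messages, and $X_i$ is uniform on $\{0,1\}^{t_i}$. Receiver $i$ requests $X_i$ and knows $\Xv_{A_i}$, where $A_i\subseteq[n]\setminus\{i\}$. Set
\[
C_i\doteq A_i\cup\{i\},\qquad B_i\doteq[n]\setminus C_i .
\]
The messages in $B_i$ are the interfering messages of receiver $i$, and $P_i\subseteq B_i$ is its set of prohibited messages. The problem is fully private if $P_i=B_i$ for all $i$.

A \emph{secure index code} is an $r$-bit function $Y$ of the messages such that, for all $i\in[n]$,
\begin{alignat}{2}
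&\text{\bf Decoding:}\quad &&H(X_i\mid Y,\Xv_{A_i})=0,\label{eq:dec}\\
&\text{\bf Security:} &&I(X_j;Y\mid\Xv_{A_i})=0,\quad\forall j\in P_i.\label{eq:sec}
\end{alignat}
Its rates are $t_i/r$. The problem is feasible if it has a secure index code with all $t_i>0$. A code is \emph{scalar linear of length} $\ell$ if each message is one symbol of a finite field of characteristic two and $Y$ consists of $\ell$ linear combinations of the messages. Such a code achieves the symmetric rate $1/\ell$.

The side information graph $\G$ has an edge $i\to j$ when $j\in A_i$. This is the reverse of the orientation in \cite{liu}. For $I\subseteq[n]$, let $C(I)\doteq\bigcup_{i\in I}C_i$. The vertices of $C(I)\setminus I$ are the \emph{exits} of $I$.

Paths and cycles are directed and have no repeated vertices, and a path may be a single vertex. \emph{Disjoint} means vertex-disjoint. Degree, distance, connectedness and girth refer to the underlying simple undirected graph, in which two opposite edges count as one edge. Finally, set
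\[
d\doteq\min_i|A_i|,\qquad D\doteq\max_i|A_i|,\qquad m\doteq D+1.
\]

\section{A Secure Linear Coding Scheme}\label{sec:linear}

We first recall the linear algebra behind secure codes (cf.\ \cite{dau,narayanan}), in the form that we need. A \emph{representation} of $\G$ over a field $\F$ is a list $v_1,\ldots,v_n\in\F^m$ such that, for every $i\in[n]$,
\begin{itemize}
\item $v_i$ lies in the span of $(v_k,k\in A_i)$;
\item $(v_k,k\in A_i\cup\{j\})$ is linearly independent for each $j\in B_i$.
\end{itemize}

\begin{proposition}\label{prop:linear}
Suppose that every $B_i$ is nonempty and that $\G$ has a representation over a finite field of characteristic two. Then, for any prohibited sets, there is a scalar linear secure code of length $n-m$.
\end{proposition}

\begin{IEEEproof}
A receiver with $|A_i|=D$ shows that the vectors span $\F^m$. Hence the subspace $\{(\langle u,v_k\rangle)_{k\in[n]}:u\in\F^m\}$ has dimension $m$. The server uses $n-m$ symbols to announce the coset of this subspace that contains the message tuple. Given $Y$, each $X_k$ is a known constant plus $\langle u,v_k\rangle$, with $u$ uniform on $\F^m$. So, given $(Y,\Xv_{A_i})$, the message $X_i$ is determined and each $X_j$, $j\in B_i$, is uniform.
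\end{IEEEproof}

Decoding imposes $n$ linear equations on $n$ vectors. Generic coefficients force all the vectors to vanish, so the equations have to be made dependent. We create dependencies along short paths, and then deform the resulting degenerate solution into a representation.

\begin{definition}
An \emph{anchor} is a path $\gamma=(u_1,\ldots,u_p)$ in $\G$ with $p\ge2$. Its \emph{pin} is $u_1$, its \emph{body} is $\{u_2,\ldots,u_p\}$, and $A(\gamma)\doteq\bigcup_{l\in[p]}A_{u_l}$. For a family $\Lambda$ of disjoint anchors, $S(\Lambda)$ is the set of their pins and $Z(\Lambda)$ is the set of all their vertices.
\end{definition}

\begin{theorem}\label{thm:scheme}
Suppose that every $B_i$ is nonempty, and let $\Gamma$ be a family of disjoint anchors. Suppose that for every $i\in[n]$ and $j\in B_i$ there is a subfamily $\Lambda\subseteq\Gamma$ with the following properties.
\begin{enumerate}
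\item[(a)] There are $|A_i|+1$ disjoint paths from $A_i\cup\{j\}$ to $S(\Lambda)$ that avoid $Z(\Lambda)\setminus S(\Lambda)$.
\item[(b)] For each $\gamma\in\Gamma$, there are $m$ disjoint paths from $A(\gamma)$ to $S(\Lambda)$ that avoid $Z(\Gamma)\setminus S(\Lambda)$.
\end{enumerate}
Then $\G$ has a representation over a finite field of characteristic two, and also one over $\mathbb{R}$. In particular, for any prohibited sets, there is a scalar linear secure code of length $n-D-1$.
\end{theorem}

The paths required for different pairs $(i,j)$, or for different anchors $\gamma$, may intersect.

\begin{IEEEproof}
Let $\F$ be algebraically closed. Consider matrices $M\in\F^{n\times n}$ with $M_{ik}=0$ for $k\notin C_i$, and matrices $V\in\F^{n\times m}$ with rows $v_1,\ldots,v_n$. Let $\V$ be the algebraic set of such pairs with $MV=0$.

Call $(M,V)\in\V$ \emph{regular} if the differential $(\dot M,\dot V)\mapsto\dot MV+M\dot V$ is onto $\F^{n\times m}$. Equivalently, the only $\Omega\in\F^{n\times m}$, with rows $\omega_i$, that satisfies
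\begin{equation}\label{eq:regular}
M^{\mathsf T}\Omega=0,\qquad\langle\omega_i,v_k\rangle=0\quad\forall i\in[n],\ k\in C_i,
\end{equation}
is $\Omega=0$. We use two standard facts. By the Jacobian criterion, a regular point lies on exactly one irreducible component of $\V$. Also, finitely many nonempty Zariski open subsets of an irreducible set have a common point.

\emph{Step 1: Families of degenerate solutions.} The \emph{standard rows} of an anchor $(u_1,\ldots,u_p)$ are the following rows $u_1,\ldots,u_p$ of $M$:
\[
e_{u_2},\quad e_{u_3}-e_{u_2},\quad\ldots,\quad e_{u_p}-e_{u_{p-1}},\quad-e_{u_p}.
\]
They have the permitted supports, and their equations say exactly that $v_{u_2}=\cdots=v_{u_p}=0$.

For $\Lambda\subseteq\Gamma$, let $O_\Lambda\doteq[n]\setminus Z(\Lambda)$. Let $\V_\Lambda\subseteq\V$ consist of the pairs in which the anchors of $\Lambda$ have standard rows and the principal submatrix of $M$ on $O_\Lambda$ is invertible. The rows of $M$ indexed by $O_\Lambda$ may be chosen freely subject to this open condition. The vectors at the pins of $\Lambda$ may also be chosen freely. The vectors on $O_\Lambda$ are then given by Cramer's rule. Thus $\V_\Lambda$ is the image of a nonempty open subset of an affine space under a morphism, and so it is irreducible.

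\emph{Step 2: Disjoint paths give independent vectors.} Take at most $m$ disjoint paths that end in $S(\Lambda)$ and avoid the bodies of $\Lambda$. Stop each path at its first vertex in $S(\Lambda)$. For $u\in O_\Lambda$, let row $u$ be $e_u-e_{u'}$ if $u$ has a successor $u'$ on one of the paths, and $e_u$ otherwise. The submatrix on $O_\Lambda$ is unitriangular in a suitable order.

Put linearly independent vectors at the final vertices of the paths, and zero at the other pins. This defines a point of $\V_\Lambda$. The vectors are constant along each path, so those at the initial vertices are linearly independent.

\emph{Step 3: A regular point.} Fix, once and for all, an irreducible component $\V^*$ of $\V$ that contains $\V_\Gamma$. Now take $i$, $j$ and the corresponding $\Lambda$. Let $\V'\subseteq\V_\Gamma$ consist of the points at which the vectors on $S(\Gamma\setminus\Lambda)$ vanish. It is irreducible, as in Step 1.

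For each $\gamma\in\Gamma$, apply Step 2 to the family $\Gamma$ and the paths in (b). This shows that the vectors on $A(\gamma)$ span $\F^m$ on a nonempty open subset of $\V'$. Choose $(M,V)\in\V'$ at which this holds for every $\gamma$.

Suppose that $\Omega$ satisfies \eqref{eq:regular} at this point. Standard rows vanish in the columns indexed by $O_\Gamma$, and the principal submatrix on $O_\Gamma$ is invertible. Hence $\omega_u=0$ for $u\in O_\Gamma$. For an anchor $\gamma=(u_1,\ldots,u_p)$, column $u_l$ then gives $\omega_{u_{l-1}}=\omega_{u_l}$ for $2\le l\le p$. This common vector is orthogonal to all the vectors on $A(\gamma)$, so it is zero. Therefore $(M,V)$ is regular, and $\V^*$ is the only component through it.

\emph{Step 4: Removing anchors.} Obtain $M_\tau$ from $M$ by putting $\tau$ in the diagonal entry of each pin of $\Gamma\setminus\Lambda$. The vectors at these pins vanish, so $M_\tau V=0$.

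The principal submatrix of $M_\tau$ on $O_\Lambda$ is block triangular. One diagonal block is the invertible submatrix on $O_\Gamma$. Each of the others belongs to an anchor of $\Gamma\setminus\Lambda$ and is triangular with diagonal $(\tau,-1,\ldots,-1)$. Hence $(M_\tau,V)\in\V_\Lambda$ for all $\tau\ne0$.

The closure of $\V_\Lambda$ is thus an irreducible set through the regular point $(M,V)$, and so $\V_\Lambda\subseteq\V^*$. By (a) and Step 2, the vectors on $A_i\cup\{j\}$ are linearly independent on a nonempty open subset of $\V^*$.

\emph{Step 5: Conclusion.} All rows of $M$ are nonzero on $\V_\Gamma$, and this too is an open condition. So some point of $\V^*$ has no zero row in $M$ and satisfies all the independence conditions at once. At that point, row $i$ is a nontrivial relation among the vectors on $C_i$, while those on $A_i$ are independent. Hence $v_i$ is in their span, and we have a representation.

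If $\F$ is the algebraic closure of $\F_2$, the entries of this point lie in a finite field. If $\F=\mathbb{C}$, the parameters in Step 3 can be chosen real. By the implicit function theorem, the real points near a real regular point are Zariski dense in $\V^*$. So the final point can be chosen real as well.
\end{IEEEproof}

\section{Sufficient Conditions for Feasibility and a Characterization}\label{sec:sufficient}

In this section, we verify the hypotheses of Theorem \ref{thm:scheme} for two classes of problems. We use the Lov\'asz local lemma \cite{alon} in the following form. Suppose that each bad event is determined by some of a set of independent choices and has probability at most $\pi$. Suppose also that it shares a choice with at most $\nu$ bad events, itself included. If $e\pi\nu\le1$, then some outcome avoids all the bad events.

\subsection{Placing the Anchors on Long Cycles}

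Fix integers $p\ge2$ and $c\ge1$. Take a maximal collection of disjoint cycles of length at least $pc$, and let $F$ be its vertex set. Then
\begin{equation}\label{eq:nocycle}
\text{$\G-F$ has no cycle of length at least $pc$.}
\end{equation}
Cut each chosen cycle into \emph{blocks} of consecutive vertices, each with at least $pc$ and fewer than $2pc$ vertices. In each block, mark $c$ disjoint subpaths with $p$ vertices, called \emph{candidates}. A \emph{selection} is a family $\Gamma$ of anchors that consists of one candidate from each block.

\begin{lemma}\label{lem:cut}
Let $\Gamma$ be a selection and $\Lambda\subseteq\Gamma$. Suppose that (a) fails for some pair $(i,j)$, or that (b) fails for some $\gamma$. In the condition that fails, let $J$ be the starting set, $N\subseteq Z(\Gamma)$ the set to be avoided, and $\mu\le m$ the required number of paths. Then there is a set $T$ with $|T|<\mu$ such that the set $U$ of vertices reachable from $J$ in $\G-(N\cup T)$ and the set $W\doteq T\cup(U\cap F)$ satisfy
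\begin{align}
&J\cup C(U)\subseteq U\cup T\cup N,\label{eq:closed}\\
&|W|\le4pc\,(|T|+|\Gamma\setminus\Lambda|).\label{eq:W}
\end{align}
\end{lemma}

\begin{IEEEproof}
Menger's theorem in $\G-N$ gives a set $T$ with $|T|<\mu$ and $U\cap S(\Lambda)=\emptyset$. The inclusion \eqref{eq:closed} holds by the definition of $U$.

Let $u\in U\cap F$. Follow its cycle, starting with $u$ itself, up to the first vertex $z\in T\cup S(\Gamma)$. Every block has a pin, so this path has fewer than $4pc$ vertices.

No vertex before $z$ lies in $N$. Indeed, such a vertex would lie in a body. The path has passed no pin, so $u$ would lie in the same body. But $N$ contains every body that it meets, and $u\notin N$.

If $z\in S(\Lambda)\setminus T$, it follows that $z\in U$, which is impossible. Hence $z\in T\cup S(\Gamma\setminus\Lambda)$. Each vertex of this set accounts for at most $4pc$ vertices of $W$, itself included. This proves \eqref{eq:W}.
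\end{IEEEproof}

\subsection{A Sufficient Condition Based on Overlaps}

\begin{theorem}\label{thm:overlap}
Let $d\ge1$ and $L\doteq\lceil D/d\rceil$. Suppose that each message is known to at most $\exp(d/(128L))$ receivers, and that
\begin{equation}\label{eq:overlap}
|A_j\cap C_i|\le\frac{|A_j|}{2^{16}L^2},\qquad\forall i\ne j.
\end{equation}
Then, for any prohibited sets, there is a scalar linear secure code of length $n-D-1$.
\end{theorem}

The first hypothesis holds automatically if $d\ge128L\ln n$.

\begin{IEEEproof}
Set $b=2^{13}L^2$ and $\epsilon=1/(8b)$, so that the right side of \eqref{eq:overlap} is $\epsilon|A_j|$. Taking $|A_j|=d$ and $i\in A_j$ gives $d\ge8b$. By \eqref{eq:overlap}, every $B_i$ is nonempty. Note also that $m\le2Ld$.

Take $p=8L$ and $c=4$, and choose a candidate uniformly and independently in each block. For a receiver $u$, the number $|A_u\cap Z(\Gamma)|$ has mean at most $|A_u|/4$. A block $Q$ contributes at most $\min(p,|A_u\cap Q|)$ to it, and the squares of these bounds sum to at most $p|A_u|$. By Hoeffding's inequality, the number exceeds $|A_u|/2$ with probability at most $\exp(-d/(64L))$.

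This event involves at most $Ld$ blocks, each with fewer than $64L$ vertices. It therefore shares a block with at most $64L^2d\exp(d/(128L))$ such events. Since $d\ge2^{16}L^2$, we have
\[
64eL^2d\le d^2\le\exp(2\sqrt d)\le\exp(d/(128L)).
\]
The local lemma now gives a selection $\Gamma$ with
\begin{equation}\label{eq:half}
|A_u\setminus Z(\Gamma)|\ge|A_u|/2,\qquad\forall u\in[n].
\end{equation}

Given $i$ and $j\in B_i$, let $\Lambda$ consist of the anchors of $\Gamma$ that are disjoint from $A_i\cup\{j\}$. Then $|\Gamma\setminus\Lambda|\le m$. Suppose that (a) or (b) fails, and apply Lemma \ref{lem:cut}. By \eqref{eq:W}, $|W|\le2^9L^2d$. By \eqref{eq:closed} and \eqref{eq:half}, at least half of $A_u$ lies in $U\cup T$ for each $u\in U$.

We first show that $U$ is small. Call $u$ \emph{heavy} for a set $E$ if $|A_u\cap E|\ge|A_u|/4$. Among any $b$ heavy receivers, each knows at least $(1/4-b\epsilon)d=d/8$ elements of $E$ that the other $b-1$ do not. Hence a set of size less than $bd/8=2^{10}L^2d$ has fewer than $b$ heavy receivers.

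Let $K$ be the set of receivers that are heavy for $W$, so that $|K|<b$. Each vertex of $U'\doteq U\setminus(F\cup K)$ has at least $d/4-b\ge pc$ out-neighbours in $U'$. If $U'$ were nonempty, the last vertex of a longest path in $U'$ would have all these out-neighbours on the path. This would give a cycle contradicting \eqref{eq:nocycle}. So $U'=\emptyset$ and $U\cup T\subseteq W\cup K$. Every vertex of $U$ is then heavy for $W\cup K$, and $|W\cup K|<2^{10}L^2d$. Therefore
\begin{equation}\label{eq:smallU}
|U|<b\le d/8.
\end{equation}

Suppose that (b) fails for $\gamma$. Each of the $p$ vertices of $\gamma$ knows at least $(1/2-p\epsilon)d\ge3d/8$ messages outside $Z(\Gamma)$ that its other vertices do not. All these messages lie in $U\cup T$, so $|U\cup T|\ge3Ld$. This contradicts \eqref{eq:smallU} and $|T|<2Ld$.

Suppose that (a) fails. Then $J=A_i\cup\{j\}$ misses $N$, so $J\subseteq U\cup T$. As $|T|<|J|$, there is some $u\in J\cap U$, and $u\ne i$. This receiver knows at least $(1/2-\epsilon)d-1\ge d/4$ messages in $(U\cup T)\setminus J$. Thus $|U\cup T|\ge|J|+d/4$, which again contradicts \eqref{eq:smallU}.

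Hence Theorem \ref{thm:scheme} applies.
\end{IEEEproof}

\begin{example}
Let $q\ge2^{16}$ be a prime power and $n=q^2+q+1$. Let $\Sigma\subseteq\mathbb{Z}_n$ be a planar difference set \cite{singer} with $0\in\Sigma$, and put $C_i=i+\Sigma$. Each receiver knows $q$ messages, each message is known to $q$ receivers, and $|C_i\cap C_j|=1$ for $i\ne j$. In particular, no two receivers know each other's messages, so clique covering achieves no positive rate for the fully private problem. Theorem \ref{thm:overlap} gives a secure code of length $q^2$.
\end{example}

The fraction in \eqref{eq:overlap} cannot be replaced by any positive constant independent of $L$, or even by $2L^{-1/2}$, as the next result shows. Its chain rule argument is similar to that of \cite[Theorem 2]{converse}.

\begin{proposition}\label{prop:negative}
For every prime $q$ and integer $k\ge1$, there is an infeasible fully private problem with $d=q^k$ and $D=q(q+1)d$ in which each message is known to at most $(q+2)d$ receivers and $|A_j\cap C_i|\le|A_j|/q$ for all $i\ne j$.
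\end{proposition}

\begin{IEEEproof}
A \emph{core} has $q+1$ cyclically ordered layers, each a copy of $\F_q^{k+1}$. Receiver $(a_0,\ldots,a_k)$ knows the $d$ messages $(z_0,\ldots,z_k)$ of the next layer with $z_0=a_0+\sum_{l=1}^ka_lz_l$. Two receivers in a layer share at most $d/q$ messages.

Fix one core $E$. For $a\in\F_q$, let $E_a$ be its set of $(q+1)d$ messages with $z_1=a$, in any order. Each receiver of $E$ knows $d/q$ messages of $E_a$. For every $a$ and every $j\in E_a$, add a receiver that requests a new message and knows the predecessors of $j$ in $E_a$. Enlarge its side information to size $q(q+1)d$ by taking one message from each of sufficiently many further cores, using new cores each time.

An added receiver shares at most $(q+1)d$ messages with any other set $C_i$. It knows at most $d/q$ messages from the side information of any core receiver. The stated bounds on overlaps and on the number of receivers knowing a message follow.

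Consider any secure code. Let $\eta=H(\Xv_E\mid Y)$ and $t(I)=\sum_{j\in I}t_j$. By \eqref{eq:dec}, $Y$ and any one layer determine all of $E$. Summing over the layers gives $(q+1)\eta\le t(E)$. By \eqref{eq:sec} for the added receivers and the chain rule, $t(E_a)=H(\Xv_{E_a}\mid Y)\le\eta$. Summing over $a$ gives $t(E)\le q\eta$. Hence $t(E)=0$.
\end{IEEEproof}

\subsection{A Sufficient Condition Based on Local Expansion}

Theorem \ref{thm:overlap} needs large side information sets. We now turn to bounded ones. In a scalar linear code, each receiver in a set $I$ reveals one equation to receiver $i$, and the unknowns in these equations lie in $C(I)\setminus C_i$. The next theorem asks for proportionally more unknowns than equations, but only when $I$ has bounded size.

\begin{theorem}\label{thm:local}
For every integer $\Delta\ge2$ and every $0<\alpha\le1$, there is an integer $s=s(\Delta,\alpha)$ with the following property. Suppose that $\G$ has maximum degree at most $\Delta$ and that
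\begin{equation}\label{eq:expand}
|C(I)\setminus C_i|\ge(1+\alpha)|I|
\end{equation}
for all $i\in[n]$ and all $I\subseteq[n]\setminus\{i\}$ with $|I|\le s$. Then, for any prohibited sets, there is a scalar linear secure code of length $n-D-1$.
\end{theorem}

\begin{IEEEproof}
Define, in this order,
\begin{align*}
&p=\lceil(\Delta+1)/\alpha\rceil,\quad\rho=\lceil4p/\alpha\rceil,\quad\kappa=p\Delta^{2\rho+3},\\
&c=6\kappa,\quad w=4pc(\Delta+2),\\
&k=\lceil2(w+pc+p)/\alpha\rceil+1,\quad s=(1+\Delta w)k+w.
\end{align*}
Note that $m\le\Delta+1\le\alpha p$. The set $I=[n]\setminus\{i\}$ violates \eqref{eq:expand}, so $n>s+1$. Hence every set $I$ with $|I|\le s$ has at least $\alpha|I|$ exits. Also, every $B_i$ is nonempty.

\emph{Step 1: Choosing distant anchors.} Choose a candidate uniformly and independently in each block. For two candidates in different blocks at distance at most $2\rho+2$, the bad event is that both are chosen. It has probability $c^{-2}$. A candidate belongs to at most $\kappa$ such pairs, so we may take $\nu=2c\kappa$ in the local lemma. We obtain a selection $\Gamma$ whose anchors are at pairwise distance more than $2\rho+2$.

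Let $I$ be connected, and suppose that $C(I)$ meets more than one anchor. For each such anchor, choose a vertex of $I$ within distance one of it. The chosen vertices are more than $2\rho$ apart. Each has at least $\rho$ vertices of $I$ within distance $\rho$, and these sets are disjoint. So $C(I)$ meets at most $\max(1,|I|/\rho)$ anchors in all cases. As $p/\rho\le\alpha/2$, every connected $I$ with $|I|\le s$ satisfies
\begin{equation}\label{eq:exits}
|C(I)\setminus(I\cup Z(\Gamma))|\ge\alpha|I|/2-p.
\end{equation}

Given $i$ and $j\in B_i$, let $\Lambda$ consist of the anchors at distance more than $\rho$ from both $i$ and $j$. Then $|\Gamma\setminus\Lambda|\le2$. Suppose that (a) or (b) fails, and apply Lemma \ref{lem:cut}. By \eqref{eq:W}, $|W|\le w$. For $u\in U$, let $U_u$ be the set of vertices reachable from $u$ within $U$.

\emph{Step 2: Every $U_u$ has at most $s$ vertices.} Suppose that $|U_u|>s$. Each vertex of $U_u\setminus F$ is reachable within $U\setminus F$ from $u$ or from an out-neighbour of $U\cap F$. There are at most $1+\Delta w$ such starting points. So some vertex reaches at least $k$ vertices within $U\setminus F$.

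For a path in $U\setminus F$, consider the set that its last vertex reaches within $U\setminus F$ without using the earlier vertices of the path. Choose a longest path for which this set has at least $k$ elements, and call the set $I$. Every one-edge extension of the path reaches fewer than $k$ vertices in this way. Hence $k\le|I|\le\Delta k\le s$. The set $I$ is connected.

By \eqref{eq:closed}, an exit of $I$ outside $Z(\Gamma)$ lies in $W$ or on the path. An exit on the path closes a cycle in $\G-F$ that contains all later vertices of the path. By \eqref{eq:nocycle}, there are fewer than $pc$ exits of this kind. Now \eqref{eq:exits} gives $\alpha k/2-p\le w+pc$, contrary to the choice of $k$.

\emph{Step 3: The set $U$ is local.} Each $U_u$ is connected, and its exits lie in $T\cup N$. By Step 2 and \eqref{eq:exits}, we have $\alpha|U_u|/2-p\le|T|<p$, so $|U_u|<\rho$. The set $U$ is the union of the sets $U_u$ with $u\in J\cap U$, and $|J|\le p\Delta$. Thus $|U|\le p\Delta\rho\le s-p$, and $C(U)$ lies within distance $\rho-1$ of $J$.

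Suppose that (b) fails for $\gamma$. Then $J\cup C(U)$ lies within distance $\rho$ of $\gamma$ and meets no other anchor. So all exits of $U\cup\gamma$ lie in $T$. But this set has at least $\alpha p\ge m$ exits, a contradiction.

Suppose that (a) fails. Then $J\cup C(U)$ misses $N$ by the choice of $\Lambda$, so it is contained in $U\cup T$. Since $|T|\le|A_i|$, the set $U$ meets $J$, and $I\doteq U\setminus\{i\}$ is nonempty. By \eqref{eq:expand}, $|C(I)\setminus C_i|\ge|I|+1$. The set $U\cup T$ contains the disjoint sets $C(I)\setminus C_i$, $A_i$ and $U\cap\{i\}$. Hence $|U\cup T|\ge|U|+|A_i|+1$, a contradiction.

Hence Theorem \ref{thm:scheme} applies.
\end{IEEEproof}

\subsection{A Characterization for Graphs of Large Girth}

For large girth, the expansion condition reduces to a condition on pairs of receivers, and that condition is also necessary.

\begin{theorem}\label{thm:girth}
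For every $\Delta\ge2$, there is an integer $g$ with the following property. Let $\G$ have maximum degree at most $\Delta$ and girth at least $g$, and let each strongly connected component have at least three vertices. Then the fully private problem is feasible if and only if
\begin{equation}\label{eq:two}
|C_j\setminus C_i|\ge2,\qquad\forall i\ne j.
\end{equation}
In that case it has a scalar linear secure code of length $n-D-1$.
\end{theorem}

\begin{IEEEproof}
Let $s=s(\Delta,1)$ and $g=(s+1)(\Delta+1)+1$.

\emph{Sufficiency.} Let $i\notin I$ and $|I|\le s$. The set $C(I)\cup C_i$ has fewer than $g$ vertices, so it induces a forest. Root the tree containing $i$ at $i$, and root the other trees arbitrarily. For $u\in I\cup\{i\}$, put $E_u=C_u\setminus C_{u'}$ if $u$ has a parent $u'$, and $E_u=C_u$ if $u$ is a root. By \eqref{eq:two}, $|E_u|\ge2$.

A vertex known to its parent can belong only to the set of its parent. Any other vertex can belong only to its own set. So the sets $E_u$ are disjoint. Since $E_i=C_i$, we get $|C(I)\setminus C_i|\ge2|I|$, and Theorem \ref{thm:local} applies.

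\emph{Necessity.} Take a secure code with all $t_u>0$, and write $h(I\mid I')=H(\Xv_I\mid Y,\Xv_{I'})$. By \eqref{eq:dec} and \eqref{eq:sec},
\begin{equation}\label{eq:h}
h(u\mid A_u)=0,\qquad h(u\mid C_l)=t_u\quad\text{if }u\notin C_l.
\end{equation}
Suppose that $|C_j\setminus C_i|\le1$ for some $i\ne j$. If $j\notin C_i$, then $A_j\subseteq C_i$, and \eqref{eq:h} gives $t_j=0$. So $j\in A_i$.

There are no triangles, so $A_j$ contains at most one vertex $z\ne i$, and any such $z$ is outside $C_i$. By \eqref{eq:h}, $X_z$ is independent of $(Y,X_i,X_j)$. Whether or not $z$ exists, it follows that $h(j\mid i)=0$.

The strongly connected component of $j$ has at least three vertices, so some receiver $l\notin\{i,j\}$ knows $i$ or $j$. It cannot know both, as there are no triangles. If it knows $i$, then $t_j=h(j\mid C_l)=0$, a contradiction. So it knows $j$, and
\[
t_i=h(i\mid C_l)\le h(i\mid j)=h(i)-h(j)\le t_i-h(j).
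\]
Hence $h(j)=0$, and by \eqref{eq:h} every other receiver knows $j$. The absence of triangles then forces $A_i=\{j\}\subseteq C_l$. This gives $t_i=0$, a contradiction.
\end{IEEEproof}

\begin{example}
Assume the hypotheses of Theorem \ref{thm:girth}. Adjacent receivers satisfy $C_i\cap C_j\subseteq\{i,j\}$, and nonadjacent ones satisfy $|C_i\cap C_j|\le1$. So if the side information is symmetric, the fully private problem is feasible if and only if $d\ge3$. If no two receivers know each other's messages, it is feasible if and only if $d\ge2$.
\end{example}

The case $d=D=2$ has a geometric meaning. A combinatorial $(n_3)$ configuration has $n$ points and $n$ lines, with three points on each line, three lines through each point, and at most one line through two points. Drawing such configurations with straight lines is a classical problem studied by Steinitz, and some, such as the Fano plane, cannot be drawn in the real plane (see \cite{grunbaum}).

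\begin{corollary}
There is an absolute constant $g_0$ such that every $(n_3)$ configuration whose incidence graph has girth at least $g_0$ can be realized by distinct points and lines of the real projective plane, with exactly the prescribed incidences.
\end{corollary}

\begin{IEEEproof}
By Hall's theorem, the lines can be numbered $C_1,\ldots,C_n$ so that $i\in C_i$. The resulting graph $\G$ has degree four, and $m=3$. Let $s=s(4,1)$ and $g_0=2s+3$. Any $s+1$ lines and their points span a forest in the incidence graph, so \eqref{eq:expand} holds with $\alpha=1$.

The proof of Theorem \ref{thm:local} verifies the hypotheses of Theorem \ref{thm:scheme}, which gives a representation in $\mathbb{R}^3$. The vectors on $C_i$ span a two-dimensional subspace that contains no other $v_j$. For any two points, some line contains the first and not the second. So the vectors are nonzero and pairwise nonproportional.
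\end{IEEEproof}

\section{Concluding Remarks}\label{sec:conclusion}

We gave a linear scheme for secure index coding that needs neither keys nor cliques. It yields two sufficient conditions for feasibility, one based on overlaps and one on local expansion, and an exact criterion for the fully private problems of bounded degree and large girth in Theorem \ref{thm:girth}.

The results concern feasibility. We do not claim that the length $n-D-1$ is optimal, we have not bounded the field size, and the constants are large. Three questions seem natural. The largest fraction allowed in \eqref{eq:overlap} lies between the orders $L^{-2}$ and $L^{-1/2}$, and its true order is open. We do not know whether Theorem \ref{thm:overlap} needs any bound on the number of receivers that know a message. Finally, it would be interesting to know whether Theorem \ref{thm:local} remains true with $|I|+1$ in place of $(1+\alpha)|I|$ for nonempty $I$.

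\end{document}
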